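# SHARP ASYMPTOTICS OF THE SHORTFALL RISK IN A DISCRETE TIME MARKET WITH UNKNOWN DISTRIBUTION OF RETURNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal expected shortfall of a Bayesian investor is studied in a possibly incomplete market with $d$ stocks, $T$ periods and no lower bound on wealth. The returns are i.i.d. given an unknown parameter. For a regular parametric family in which all $d$ mean returns are unknown, a regular prior density and asymptotically attainable claims, it is shown that $T^{d/2}$ times the minimal risk converges to an explicit integral over the martingale measures in the family. Nearly optimal strategies which do not use the prior are constructed. For a prior with finite support and a convex Lipschitz payoff, the risk is determined up to constant factors under moment and nondegeneracy conditions.

2020 *Mathematics Subject Classification:* Primary 91G20; Secondary 62F12, 93E35.

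*Key words and phrases:* shortfall risk, incomplete market, Bayesian adaptive control, Fisher information.

## 1. Introduction

We consider an investor who hedges a claim $H$ with a capital $x$ too small for super-hedging, and who minimizes the expected shortfall (see [8]). The final wealth may be negative. Kociński [11] proved that on a finite probability space the minimal risk equals

$$\sup_Q\frac{(E^QH-x)^+}{\|dQ/dP\|_\infty},\tag{1.1}$$

where $Q$ runs over the martingale measures. For a binomial model with known probabilities and nonzero drift, the factor $1/\|dQ/dP\|_\infty$ decreases geometrically in the number of periods (see also [7], [13]).

The distribution of returns is, however, not known to the investor. For the binomial model this case was treated by dynamic programming in [6] and [12]. That model is complete, so there is only one $Q$, and the asymptotics of the Bayesian risk can be read off from (1.1) by Laplace's method. In an incomplete market the supremum runs over all path dependent martingale measures, and we know of no earlier determination of its order. The long horizon behaviour of a Bayesian investor with power utility was found in [1], again in a complete market.

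The main result of this paper is the formula

$$\lim_{T\to\infty}\Big(\frac{T}{2\pi}\Big)^{d/2}R_T(x)=\int(\Pi(\zeta)-x)^+\sqrt{\det\Sigma(\zeta)}\,f(0,\zeta)\,d\zeta\tag{1.2}$$

for the minimal Bayesian risk $R_T(x)$. The returns are i.i.d. with an unknown mean $m\in\mathbb R^d$ and further unknown parameters $\zeta$. The prior density is $f(m,\zeta)$, the Cramér–Rao bound for $m$ at $m=0$ is $\Sigma(\zeta)$, and $\Pi(\zeta)$ is the limiting price of the claim in the martingale model $(0,\zeta)$. We assume classical regularity of the family, bounded third moments, a continuous and dominated prior density, and asymptotic attainability of the claims. The formula covers calls and puts, both for long maturities and for frequent trading.

Thus the decay is only polynomial, and its exponent depends on the number of stocks but not on the number of parameters. The constant contains the Cramér–Rao bound, which may be smaller than the covariance of the traded returns. It is approached by a simple strategy: hedge and estimate until shortly before maturity, and then invest fixed multiples of the remaining deficit.

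The difficulty lies in the lower bound. As wealth is unbounded below, the whole loss can be placed on a set of paths of arbitrarily small probability, so contiguity arguments do not apply. Moreover, the Laplace approximation of a Bayesian mixture (see [4], and [5] for portfolios) in terms of the Fisher information is in general not valid on all paths outside exponential families (cf. [14]). Lemma 3.1 shows that the investor cannot profit from the exceptional paths. The statistical tools used in the upper bound are classical (see [15]).

For a prior with finite support and convex Lipschitz payoffs we show, under moment and nondegeneracy conditions, that $R_T(x)$ has exact order $T^\kappa\rho^T$. In contrast to (1.2), the power $\kappa$ is not determined by dimensions. The comparison functions in this proof are modelled on Hopf's formula [10] and on the potentials used in approachability and on-line learning ([2], [3]).

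Section 2 describes the market. The two kinds of priors are treated in Sections 3.1 and 3.2, and examples are given in Section 3.3.

## 2. The model

Let $(E,\mathcal E,\mu)$ be a $\sigma$-finite measure space and let $\gamma:E\to(-1,\infty)^d$ be measurable. We exclude arbitrage and redundant stocks by assuming that

$$\mu(a\cdot\gamma<0)>0\quad\text{for all }a\in\mathbb R^d\setminus\{0\}.\tag{2.1}$$

Let $\Omega=E^T$, let $\mathcal F_t$ be generated by the coordinates $\omega_1,\dots,\omega_t$, and put $\gamma_t=\gamma(\omega_t)$. The interest rate is zero and the stock prices are

$$S^i_t=S^i_{t-1}(1+\varepsilon_T\gamma^i_t),\qquad S^i_0>0,$$

where $\varepsilon_T\in(0,1]$. For an adapted $\mathbb R^d$-valued strategy $\beta$ the wealth is

$$V_t(x,\beta)=x+\sum_{s<t}\beta_s\cdot(S_{s+1}-S_s).$$

Under $P_\theta$, $\theta\in\Theta$, the coordinates are i.i.d. with a strictly positive $\mu$-density $p_\theta$. Given a prior $\nu$ and a real random variable $H_T$, the *minimal shortfall risk* is

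$$R_T(x)=\inf_\beta\int E_\theta\big((H_T-V_T(x,\beta))^+\big)\,\nu(d\theta).$$

It does not change when a gain $V_T(0,\beta)$ is subtracted from $H_T$. The letters $c,C$ denote positive constants independent of $T$, and $\asymp$ means equality up to such factors for large $T$.

For a predictable $\mathbb R^d$-valued process $a$ set

$$L_{n,T}(a)=\prod_{t=n+1}^T(1-a_t\cdot\gamma_t)^+,\qquad L_T(a)=L_{0,T}(a).$$

**LEMMA 2.1.** *Let $D\ge0$ be $\mathcal F_n$-measurable, and consider strategies which vanish before time $n$.*

(i) *For every $a$ there is such a strategy with $(D-V_T(0,\beta))^+=DL_{n,T}(a)$.*

(ii) *For every such strategy there is $a$ with $(D-V_T(0,\beta))^+\ge DL_{n,T}(a)$.*

*Proof.* Let $D_t=D-V_t(0,\beta)$. As long as $D_{t-1}>0$, relate $a$ and $\beta$ by $\varepsilon_T\beta^i_{t-1}S^i_{t-1}=D_{t-1}a^i_t$. Then $D_t=D_{t-1}(1-a_t\cdot\gamma_t)$. Once $D_t\le0$, we have $DL_{n,T}(a)=0$, and in (i) we stop trading. ∎

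If $H_T\le K$ and $x<K$, then $(K-V_T)^+\le(H_T-V_T)^++K-H_T$. So for every $\beta$ there is $a$ such that

$$(H_T-V_T(x,\beta))^+\ge(K-x)L_T(a)-(K-H_T).\tag{2.2}$$

**LEMMA 2.2.** *If $g>0$ and $\int(1+|\gamma|)g\,d\mu<\infty$, then $\int(1-a\cdot\gamma)^+g\,d\mu\ge c(1+|a|)$ for all $a\in\mathbb R^d$.*

*Proof.* The integral is continuous in $a$ and positive at $0$. It is at least $\int(-a\cdot\gamma)^+g\,d\mu$, which is at least $c|a|$ by (2.1) and compactness of the unit sphere. ∎

For a convex Lipschitz function $\varphi$ on $[0,\infty)^d$ let

$$\varphi_i=\lim_{t\to\infty}\varphi(te_i)/t,\qquad V^*=\varphi(0)+\sum_i\varphi_iS_0^i .$$

The next lemma shows that $V^*$ is the limit of the super-replication costs of $\varphi(S_T)$. For a call it is $S_0$, and for a put it is the strike.

**LEMMA 2.3.** *Let $\varepsilon_T=1$ and $H'_T=\varphi(S_T)-\sum_i\varphi_i(S^i_T-S^i_0)$. Then $H'_T\le V^*$. If under $Q$ the coordinates are i.i.d. with a fixed positive density and $E^Q\gamma_1=0$, then $E^QH'_T\to V^*$.*

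*Proof.* We have $V^*-H'_T=g(S_T)$, where $g(s)=\varphi(0)+\sum_i\varphi_is^i-\varphi(s)$. By convexity all slopes of $\varphi$ in the direction $e_i$ are at most $\varphi_i$, so $g\ge0$.

The function $g$ is Lipschitz, $g(0)=0$ and $g(te_i)=o(t)$ as $t\to\infty$. Comparing $s$ with its projection on the axis of its largest coordinate we get, for each $\delta>0$,

$$g(s)\le\sum_i\big(\delta s^i+C_\delta\sqrt{s^i}\big)+C\sum_{i\ne j}\sqrt{s^is^j}.$$

By (2.1), $E^Q\sqrt{1+\gamma_1^i}<1$, and $E^Q\sqrt{(1+\gamma_1^i)(1+\gamma_1^j)}<1$ for $i\neq j$. Hence $\limsup E^Qg(S_T)\le\delta\sum_iS_0^i$. ∎

## 3. Asymptotics of the shortfall risk

### 3.1. Minimization of shortfall risk for a prior with a density

Let $\Theta\subset\mathbb R^d\times\mathbb R^k$ be open and convex. We write $\theta=(m,\zeta)$ and assume that $E_\theta\gamma_1=m$ and that $Z=\{\zeta:(0,\zeta)\in\Theta\}$ is nonempty. The measures $Q_\zeta=P_{(0,\zeta)}$ are the martingale measures in the family. If $k=0$, integration over $\zeta$ is omitted. We make the following assumptions.

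**(A1)** $\sup_\theta E_\theta|\gamma_1|^3<\infty$. The prior has a density $f$, continuous on $\Theta$ and zero outside, with $\int\sup_mf(m,\zeta)\,d\zeta<\infty$.

**(A2)** The function $\theta\mapsto\log p_\theta(e)$ is $C^2$ for each $e\in E$. For $\zeta\in Z$, its gradient $\dot l$ at $(0,\zeta)$ and the supremum of the norm of its Hessian over a neighbourhood of $(0,\zeta)$ are square integrable under $Q_\zeta$. The Fisher matrix $J(\zeta)=E^{Q_\zeta}\dot l\dot l^\top$ is positive definite and continuous in $\zeta$. With $\ddot l$ the Hessian at $(0,\zeta)$, the usual identities hold:

$$E^{Q_\zeta}\dot l=0,\qquad E^{Q_\zeta}\ddot l=-J(\zeta),\qquad E^{Q_\zeta}\gamma\dot l^\top=(\mathrm{Id},0).$$

Let $\Sigma(\zeta)$ be the upper left $d\times d$ block of $J(\zeta)^{-1}$.

**(A3)** The mean can be estimated efficiently. That is, there are $\mathcal F_n$-measurable $\hat m_n\in\mathbb R^d$ and $\hat\zeta_n\in Z$ such that for all $h\in\mathbb R^d$ and $\zeta\in Z$, under $P_{(h/\sqrt n,\zeta)}$, we have $\sqrt n\,\hat m_n\to N(h,\Sigma(\zeta))$ in law and $\hat\zeta_n\to\zeta$ in probability.

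The claims are assumed to be *asymptotically attainable* in the following sense.

**(A4)** $H_T\le K$ for a constant $K$. There are strategies $\alpha^T$ with $\sup_{T,t,\theta}E_\theta V_t(0,\alpha^T)^2<\infty$ and a continuous function $\Pi$ on $Z$ such that $Y_T=H_T-V_T(0,\alpha^T)$ satisfies $E^{Q_\zeta}|Y_T-\Pi(\zeta)|\to0$ for all $\zeta\in Z$.

It follows that $E^{Q_\zeta}H_T\to\Pi(\zeta)$ and $\Pi\le K$. For $x\ge K$ both sides of (1.2) vanish, so we take $x<K$.

Fix $\zeta\in Z$, $A>0$ and a $k\times d$ matrix $\Gamma$. Let $\theta(v)=(v,\zeta+\Gamma v)$, and let $I$ be the Fisher matrix of this subfamily at $v=0$. For large $T$ put

$$c_A=\int_{|h|\le A}e^{-h\cdot Ih/2}\,dh,\qquad F_T=\frac1{c_A}\int_{|h|\le A}\frac{dP_{\theta(h/\sqrt T)}}{dQ_\zeta}\,dh.$$

**LEMMA 3.1.** $\displaystyle\liminf_{T\to\infty}\ \inf_aE^{Q_\zeta}\big(L_T(a)(F_T\wedge1)\big)\ge1$.

*Proof.* Let $q=p_{(0,\zeta)}$ and let $E_q$ denote integration over $E$ against $q\,d\mu$. Let $s$ and $-G$ be the gradient and the Hessian of $v\mapsto\log p_{\theta(v)}$ at $0$. By (A2),

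$$E_qs=0,\qquad E_qG=I,\qquad E_q\gamma s^\top=\mathrm{Id}.\tag{3.1}$$

Take any processes $a=a^T$. Put $M_t=E_q(1-a_t\cdot\gamma)^+$ and $b_t=a_t/M_t$. Then $M_t\ge1$ by Jensen's inequality, and $|b_t|\le C$ by Lemma 2.2. Let $\widetilde P$ be the probability under which $\omega_t$ has, given $\mathcal F_{t-1}$, the density $\phi_tq$, where

$$\phi_t=(1-a_t\cdot\gamma)^+/M_t\le C(1+|\gamma|).$$

With $\delta_T=T^{-1}\sum_t\log M_t\ge0$, the expectation in the lemma equals $\widetilde EX_T$, where $X_T=e^{T\delta_T}(F_T\wedge1)$. Below, bars denote averages over $t\le T$, and $o(1)$ means convergence to zero in $\widetilde P$-probability.

Since $(1-y)^+=1-y+(y-1)^+$, we have $\phi_t=1-b_t\cdot\gamma+\xi_t$, where

$$\xi_t=(a_t\cdot\gamma-1)^+/M_t-(1-1/M_t).$$

Here $|\xi_t|\le C(1+|\gamma|)$ and $E_q|\xi_t|\le2(1-1/M_t)\le2\log M_t$.

Let $g\in L^2(q)$ and $\bar g=T^{-1}\sum_tg(\omega_t)$. The bound on $\phi_t$ makes the variables $g(\omega_t)$ uniformly integrable under $\widetilde P$, uniformly in $t$ and $T$. Truncation and Chebyshev's inequality for martingale differences give $\bar g=E_q(\bar\phi g)+o(1)$, that is,

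$$\bar g=E_qg-E_q\big((\bar b\cdot\gamma)g\big)+E_q(\bar\xi g)+o(1).\tag{3.2}$$

For every $N>0$,

$$|E_q(\bar\xi g)|\le2N\delta_T+CE_q\big((1+|\gamma|)|g|\mathbf 1_{\{|g|>N\}}\big),$$

so this term is small when $\delta_T$ is small. By (3.1) and (3.2) with $g=s$, we have $\bar s=-\bar b+E_q(\bar\xi s)+o(1)$. Now apply (3.2) with $g=G$. It follows that for each $\varepsilon>0$ there is $\delta>0$ such that

$$\widetilde P\big(\delta_T\le\delta,\ |\bar s|\le\delta,\ \|\bar G-I\|>\varepsilon\big)\to0.\tag{3.3}$$

By Taylor's formula, uniformly in $|h|\le A$,

$$\log\frac{dP_{\theta(h/\sqrt T)}}{dQ_\zeta}=\sqrt T\,h\cdot\bar s-\tfrac12h\cdot\bar Gh+o(1).$$

Indeed, let $\eta_T(e)$ be the oscillation of the Hessian over $|v|\le A/\sqrt T$. The supremum of the remainder has $\widetilde P$-expectation at most $CA^2E_q((1+|\gamma|)\eta_T)$, which tends to zero by (A2). By the symmetry of the ball,

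$$F_T=\frac{e^{o(1)}}{c_A}\int_{|h|\le A}\cosh(\sqrt T\,h\cdot\bar s)\,e^{-h\cdot\bar Gh/2}\,dh.\tag{3.4}$$

The matrix $\bar G$ is bounded in probability, and hence so is $1/F_T$. Outside events whose probability tends to zero, there are three cases.

- If $\delta_T>\delta$, then $X_T\ge e^{\delta T}(F_T\wedge1)\ge1$.
- If $|\bar s|>\delta$, then $F_T\ge1$ by (3.4), and again $X_T\ge1$.
- Otherwise $X_T\ge e^{-A^2\varepsilon}$ by (3.3) and (3.4).

Thus $\liminf\widetilde EX_T\ge e^{-A^2\varepsilon}$ for every $\varepsilon>0$. ∎

Set

$$\mathcal R(x)=(2\pi)^{d/2}\int_Z(\Pi(\zeta)-x)^+\sqrt{\det\Sigma(\zeta)}\,f(0,\zeta)\,d\zeta.$$

**LEMMA 3.2.** $\liminf_{T\to\infty}T^{d/2}R_T(x)\ge\mathcal R(x)$.

*Proof.* Let $\Gamma=\Gamma(\zeta)$ be a smooth compactly supported matrix function on $\mathbb R^k$. The quantities $I$, $c_A$, $F_T$ now depend on $\zeta$. For large $T$ the map

$$(h,\zeta)\mapsto\big(h/\sqrt T,\ \zeta+\Gamma(\zeta)h/\sqrt T\big)$$

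is injective on $\{|h|\le A\}\times\mathbb R^k$, and its Jacobian is $T^{-d/2}(1+o(1))$ uniformly. Let $f_T(\zeta)$ be the infimum of $f$ over the image of $\{|h|\le A\}\times\{\zeta\}$. Then $f_T(\zeta)\to f(0,\zeta)$ on $Z$.

If $X_T$ is the shortfall of an arbitrary strategy, a change of variables gives

$$T^{d/2}\int E_\theta X_T\,\nu(d\theta)\ge(1-o(1))\int_Zf_T\,c_A\,E^{Q_\zeta}(X_TF_T)\,d\zeta,$$

where the integrand is zero if $f_T=0$. By (2.2),

$$E^{Q_\zeta}(X_TF_T)\ge(K-x)E^{Q_\zeta}\big(L_T(a)(F_T\wedge1)\big)-E^{Q_\zeta}(K-H_T).$$

The left side is nonnegative, so by Lemma 3.1 its lower limit is at least $(\Pi(\zeta)-x)^+$. Applying Fatou's lemma and letting $A\to\infty$ we obtain

$$\liminf T^{d/2}R_T(x)\ge(2\pi)^{d/2}\int_Z(\Pi-x)^+(\det I)^{-1/2}f(0,\zeta)\,d\zeta.$$

Write $J$ in blocks. For $\Gamma=-J_{22}^{-1}J_{21}$ we have $I=J_{11}-J_{12}J_{22}^{-1}J_{21}=\Sigma^{-1}$. It remains to approximate this $\Gamma$ pointwise on $Z$ by smooth compactly supported functions and to use Fatou's lemma again. ∎

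To control parameters far from the martingale measures we use the truncated sum

$$U_n=n^{-1/2}\sum_{t\le n}\gamma_t\mathbf 1_{\{|\gamma_t|\le\sqrt n\}}.$$

**LEMMA 3.3.** *For every $s>0$ we have $\sup_{n,\theta}E_\theta\exp(s|U_n-\sqrt n\,m|)<\infty$.*

*Proof.* We have $|E_\theta U_n-\sqrt n\,m|\le E_\theta|\gamma_1|^2\le C$. Each coordinate $\xi$ of a centred summand satisfies $|\xi|\le2$ and $E_\theta\xi^2\le C/n$. Hence $E_\theta e^{t\xi}\le1+Ct^2e^{2|t|}/n$ for all real $t$. Independence and Hölder's inequality finish the proof. ∎

For $A\ge1$ and large $T$ we define a strategy $\beta^{T,A}$. Let $n=T-\lceil T^{4/5}\rceil$ and

$$\hat u=\Sigma(\hat\zeta_n)^{-1}\sqrt n\,\hat m_n,\qquad B=\{|U_n|\le A,\ |\hat u|\le A\}.$$

Follow $\alpha^T$ until time $n$.

- On $B$, continue with $\alpha^T$, and put $D=(\Pi(\hat\zeta_n)-x)^+$ and $u=\hat u$.
- On $B^c$, abandon $\alpha^T$, and put $D=(K-V_n(x,\alpha^T))^+$ and $u=U_n/|U_n|$, with $0/0=0$.

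In both cases add the strategy of Lemma 2.1(i) with $a_t=\sqrt n\,u/(T-n)$ for $t>n$. This definition does not involve the prior.

**THEOREM 3.4.** *Assume* (A1)–(A4). *Then:*

(i) $\lim_{T\to\infty}T^{d/2}R_T(x)=\mathcal R(x)$.

(ii) *The strategies $\beta^{T,A}$ satisfy*

$$\lim_{A\to\infty}\limsup_{T\to\infty}\,T^{d/2}\int E_\theta\big((H_T-V_T(x,\beta^{T,A}))^+\big)\,\nu(d\theta)=\mathcal R(x).$$

*Proof.* By Lemma 3.2 it suffices to prove the upper bound in (ii). The shortfall of $\beta^{T,A}$ is at most

$$DL_{n,T}(a)+\mathbf 1_B(Y_T-x-D)^+.$$

Write $\theta=(h/\sqrt n,\zeta)$. Since $(1-y)^+\le1-y+|y|^3$ and $|u|\le A$,

$$E_\theta(L_{n,T}(a)\mid\mathcal F_n)\le\exp\big(-u\cdot h+CA^3n^{3/2}(T-n)^{-2}\big).$$

The last term in the exponent is $O(T^{-1/10})$. So, uniformly in $\theta$, the expected shortfall is at most $(1+o(1))(I_1+I_2+I_3)$, where

$$I_1=E_\theta(\mathbf 1_BDe^{-\hat u\cdot h}),\quad I_2=E_\theta\big(\mathbf 1_B(Y_T-x-D)^+\big),\quad I_3=E_\theta(\mathbf 1_{B^c}De^{-u\cdot h}).$$

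We first bound these terms for all $\theta\in\Theta$. Let $\Delta=U_n-h$. On $B$ we have $|\Delta|\ge|h|-A$, so Lemma 3.3 gives $P_\theta(B)\le C_{A,s}e^{-s|h|}$ for every $s>0$. By (A4),

$$I_1+I_2\le(K-x)e^{A|h|}P_\theta(B)+CP_\theta(B)^{1/2}\le C_Ae^{-|h|}.\tag{3.5}$$

On $B^c$ we have $u\cdot h\ge|U_n|-|\Delta|\ge|h|-2|\Delta|$. Hölder's inequality, (A4) and Lemma 3.3 yield

$$I_3\le Ce^{-|h|}P_\theta(B^c)^{1/4},\tag{3.6}$$

with $C$ independent of $A$.

Now fix $h$ and $\zeta\in Z$. By (A3), $\hat u$ converges in law to $N(\Sigma^{-1}h,\Sigma^{-1})$, and $\Pi(\hat\zeta_n)\to\Pi(\zeta)$ in probability. The function $v\mapsto\mathbf 1_{\{|v|\le A\}}e^{-v\cdot h}$ is bounded and upper semicontinuous. The formula for the Gaussian Laplace transform therefore gives

$$\limsup I_1\le(\Pi(\zeta)-x)^+e^{-h\cdot\Sigma(\zeta)^{-1}h/2}.$$

By (A2), Taylor's formula and the central limit theorem, $\log(dP_\theta/dQ_\zeta)$ converges under $Q_\zeta$ to a law of the form $N(-\tau/2,\tau)$. By Le Cam's first lemma [15, Ch. 6], events whose $Q_\zeta$-probability tends to zero also have $P_\theta$-probability tending to zero. Thus the integrand of $I_2$ tends to zero in probability. It is bounded in $L^2$, so $I_2\to0$. Finally, by tightness of $U_n$ and $\hat u$, the number $\eta_A(h,\zeta)=\limsup_TP_\theta(B^c)$ tends to zero as $A\to\infty$.

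Since $\Theta$ is convex, $(0,\zeta)\notin\overline\Theta$ for almost every $\zeta\notin Z$. For such $\zeta$ we have $f(h/\sqrt n,\zeta)=0$ eventually. Substitute $m=h/\sqrt n$ in the integral in (ii). By (3.5), (3.6) and (A1) the reverse Fatou lemma applies, and the upper limit in $T$ is at most

$$\mathcal R(x)+C\int_Z\int e^{-|h|}\eta_A(h,\zeta)^{1/4}f(0,\zeta)\,dh\,d\zeta.$$

The last integral tends to zero as $A\to\infty$. ∎

**PROPOSITION 3.5.** *Assume* (A1)–(A3). *Then $T^{d/2}R_T(x)\to\mathcal R(x)$ in each of the following cases.*

(i) *$\varepsilon_T=1$ and $H_T=\varphi(S_T)$ with $\varphi$ convex and Lipschitz. Here $\Pi\equiv V^*$.*

(ii) *$\varepsilon_T=T^{-1/2}$ and $H_T=g(\log S^1_T,\dots,\log S^d_T)$ with $g$ bounded and uniformly continuous. Here $\Pi(\zeta)$ is the Black–Scholes price for maturity $1$ and covariance matrix $W(\zeta)=E^{Q_\zeta}\gamma_1\gamma_1^\top$.*

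*Proof.* (i) By Lemma 2.3, the claims $H'_T$ satisfy (A4) with $\alpha^T=0$.

(ii) The effect of changing $g$ uniformly by at most $\delta$ lies between the effects of changing $x$ by $\pm\delta$. So we may assume that $g$ has bounded derivatives of all orders. The function $W$ is continuous by Scheffé's lemma and (A1), and hence so is $\Pi$.

Let $\widehat W$ be the average of $\gamma_t\gamma_t^\top$ over $t\le t_0=\lceil\sqrt T\rceil$. Let $v(\tau,y)$ be the Black–Scholes price at time $\tau$ and log-price $y$ for the covariance $\widehat W$. From time $t_0$ on, hold the amounts $\nabla_yv(t/T,\log S_t)$ in the stocks, and stop when the absolute gain exceeds $2\|g\|_\infty+1$. The gains are bounded by $C+CT^{-1/2}\max_t|\gamma_t|$, which gives the $L^2$ bound in (A4).

By Taylor's formula and the Black–Scholes equation, the increment of $v(t/T,\log S_t)$ from $t_0$ to $t$ differs from the unstopped gain by

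$$\frac1{2T}\sum_{s=t_0+1}^t\operatorname{tr}\big(G_s(\gamma_s\gamma_s^\top-\widehat W)\big)+O\Big((1+\|\widehat W\|)^2\,T^{-3/2}\sum_{s\le T}(1+|\gamma_s|^3)\Big),$$

with bounded predictable matrices $G_s$. Under $Q_\zeta$ we have $\widehat W\to W(\zeta)$ in probability. By truncation and Doob's inequality, the displayed expression tends to zero in probability, uniformly in $t$. So the probability of stopping tends to zero, and $Y_T\to\Pi(\zeta)$ in probability. As $Y_T$ is bounded in $L^2$, (A4) follows. ∎

Case (ii) includes puts, and hence calls by put–call parity.

### 3.2. Minimization of shortfall risk for a prior with finite support

In this subsection $\varepsilon_T=1$, $H_T=\varphi(S_T)$ with $\varphi$ convex and Lipschitz, and $x<V^*$. The prior is concentrated on densities $p_0,\dots,p_r$, each with positive weight. Put $\ell=(\log(p_i/p_0))_{i=1}^r$ and assume that

$$\int(1+|\gamma|)(1+|\ell|^4)p_i\,d\mu<\infty\quad\text{for }i=0,\dots,r.\tag{3.7}$$

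For a positive function $g$ on $E$ let

$$y(g)=\inf_{a\in\mathbb R^d}\int(1-a\cdot\gamma)^+g\,d\mu .$$

Consider the auxiliary one-period problem

$$\rho=\max_{\lambda\in\mathcal S}y(p_0e^{\lambda\cdot\ell}),\qquad\mathcal S=\Big\{\lambda\in\mathbb R_+^r:\sum_i\lambda_i\le1\Big\}.\tag{3.8}$$

We assume that it has a unique solution $\hat\lambda$, and we set

$$w=\rho^{-1}p_0e^{\hat\lambda\cdot\ell},\qquad\mathcal D=\mathcal S-\hat\lambda,\qquad\Lambda(u)=\log y(we^{u\cdot\ell})\quad(u\in\mathcal D).$$

Let $\hat a$ attain $y(w)=1$. We call $\hat\lambda$ *nondegenerate* if, after an invertible linear change of $u$ and the dual change of $\ell$, there is a splitting $u=(u',u'')\in\mathbb R^j\times\mathbb R^{r-j}$, $\ell=(\ell',\ell'')$, with the following properties.

**(N1)** $(u',0)\in\mathcal D$ for all small $u'$. For small $u\in\mathcal D$,

$$\Lambda(u',0)=-\tfrac12|u'|^2+O(|u'|^3),\qquad\Lambda(u)\le\Lambda(u',0)-c|u''|.$$

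**(N2)** If $j\ge1$, then $\int(1-a\cdot\gamma)^+w\,d\mu\ge1+c|a-\hat a|^2$ for $a$ near $\hat a$.

We assume this as well, and define

$$\kappa=\frac12\int(1-\hat a\cdot\gamma)^+|\ell'|^2w\,d\mu,$$

so that $\kappa=0$ if $j=0$.

Let $\Psi(z)=\max_{u\in\mathcal D}u\cdot z$. Let $\mathcal C$ be the class of functions $\Phi$ on $\mathbb R^r$ with $\Phi(z+l)-\Phi(z)\le\Psi(l)$ for all $z,l$. The operator

$$\mathcal T\Phi(z)=\log y(we^{\Phi(z+\ell)})$$

is monotone and commutes with translations and with the addition of constants. Hence it preserves $\mathcal C$. Put $y_T=\rho^T\exp(\mathcal T^T\Psi(0))$.

**LEMMA 3.6.** *There is $N$ such that $cy_{T-N}\le R_T(x)\le Cy_T$ for $T>N$.*

*Proof.* We have

$$\max_i\prod_tp_i(\omega_t)=\rho^T\prod_tw(\omega_t)\cdot\exp\Psi\Big(\sum_t\ell(\omega_t)\Big).$$

Backward induction therefore gives

$$y_T=\inf_a\int L_T(a)\max_i\prod_tp_i(\omega_t)\,d\mu^{\otimes T}.$$

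Nearly optimal controls can be chosen measurably from a countable dense set. The Bayesian density lies between constant multiples of the maximum. So the upper bound follows from $H'_T\le V^*$ and Lemma 2.1(i).

An arbitrage-free one-period model has an equivalent martingale measure with bounded density [9, Ch. 1]. Hence there is a density $q$ with $0<q\le C\min_ip_i$ and $\int\gamma q\,d\mu=0$. Let $Q$ be the corresponding i.i.d. measure. Since $E^QL_N(a)\ge1$, Lemma 2.3 and (2.2) give an $N$ such that $D=(\varphi(S_N)-V_N(x,\beta))^+$ satisfies $E^QD\ge c$ for every $\beta$.

By convexity, $\varphi(S_T)-\varphi(S_N)$ dominates the gain from holding a subgradient of $\varphi$ at $S_N$. By Lemma 2.1(ii) the final shortfall is thus at least $DL_{N,T}(a)$ for some $a$. Integrating first over $\omega_{N+1},\dots,\omega_T$ gives the lower bound. ∎

Let $\mathcal D_0\subset\mathcal D$ be compact and convex, and let $\psi$ be $C^1$ and strongly convex on $\mathcal D_0$. For $s\ge1$ define

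$$\Phi_s(z)=\max_{v\in\mathcal D_0}(v\cdot z-s\psi(v)).$$

Then $\Phi_s\in\mathcal C$. For fixed $s,z$ let $u$ be the maximizer, and put $\Xi(l)=\Phi_s(z+l)-\Phi_s(z)-u\cdot l$. The first order condition at $u$ gives

$$0\le\Xi(l)\le\max_{v\in\mathcal D_0-u}\big[v\cdot l-s\big(\psi(u+v)-\psi(u)-v\cdot\nabla\psi(u)\big)\big]\le C|l|^2/s.\tag{3.9}$$

Write $\bar w=\rho^{-1}\max_ip_i$ and $\|g\|=\int(1+|\gamma|)|g|\,d\mu$.

**LEMMA 3.7.** *Uniformly in $z$ and $s\ge1$ we have $\mathcal T\Phi_s(z)-\Phi_s(z)\le\Lambda(u)+C\|\Xi(\ell)\bar w\|$. If $j\ge1$, then*

$$\mathcal T\Phi_s(z)-\Phi_s(z)=\Lambda(u)+\int(1-\hat a\cdot\gamma)^+\Xi(\ell)w\,d\mu+O\big(|u|/s+s^{-2}\big).$$

*Proof.* Let $g_1=we^{u\cdot\ell}$ and $g_2=g_1e^{\Xi(\ell)}$. The left side is $\log y(g_2)$, and $\Lambda(u)=\log y(g_1)$. Both functions lie between $\rho^{-1}\min_ip_i$ and $\bar w$. By Lemma 2.2, for functions $g$ in this range the minimizers $a(g)$ lie in a fixed ball, and $y(g)$ lies between two positive constants. So $\log y$ is Lipschitz in $\|\cdot\|$. Since $0\le g_2-g_1\le\Xi(\ell)\bar w$, the first assertion follows.

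Let $j\ge1$. By convexity, (N2) holds on the whole ball with a smaller constant. Optimality of $a(g)$ then gives $c|a(g)-\hat a|^2\le|a(g)-\hat a|\,\|g-w\|$. The difference $y(g_2)-y(g_1)$ lies between the two numbers $\int(1-a(g_i)\cdot\gamma)^+(g_2-g_1)\,d\mu$, $i=1,2$. By (3.7) and (3.9), $\|g_1-w\|\le C|u|$ and $\|g_2-g_1\|\le C/s$. Hence

$$y(g_2)-y(g_1)=\int(1-\hat a\cdot\gamma)^+(g_2-g_1)\,d\mu+O(|u|/s+s^{-2}).$$

Moreover,

$$|g_2-g_1-w\Xi(\ell)|\le|g_1-w|\,\Xi(\ell)+\Xi(\ell)^2g_2\le C\big(|u||\ell|^3/s+|\ell|^4/s^2\big)\bar w.$$

It remains to take logarithms, using $y(g_1)=1+O(|u|)$. ∎

**THEOREM 3.8.** *Let $\varepsilon_T=1$, let $H_T=\varphi(S_T)$ with $\varphi$ convex and Lipschitz, and let $x<V^*$. If* (3.7) *holds and the solution of* (3.8) *is unique and nondegenerate, then*

$$R_T(x)\asymp T^\kappa\rho^T.$$

*Proof.* By Lemma 3.6 we have to show that $\mathcal T^T\Psi(0)=\kappa\log T+O(1)$.

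For the upper bound take $\mathcal D_0=\mathcal D$ and

$$\psi(u)=\chi(|u'|)+\delta|u''|^{3/2},\qquad\chi(t)=\int_0^t(t-\tau)e^{-M\tau}\,d\tau.$$

We have $\chi(t)=t^2/2-Mt^3/6+O(t^4)$. Also, $\chi$ decreases in $M$ and $\chi(t)\le t/M$. By (N1) and the uniqueness of $\hat\lambda$, we can choose $M$ large and $\delta$ small so that

$$\Lambda(u)\le-\psi(u)-\delta|u''|\quad\text{on }\mathcal D.$$

The Hessian of $\chi(|u'|)$ is at least $e^{-M|u'|}\mathrm{Id}$, and that of $|u''|^{3/2}$ is at least $\frac34|u''|^{-1/2}\mathrm{Id}$. So the bracket in (3.9) is at most

$$\Big[v'\cdot l'-\frac s2e^{-M(|u'|+|v'|)}|v'|^2\Big]+\Big[v''\cdot l''-\frac{cs|v''|^2}{(|u''|+|v''|)^{1/2}}\Big].$$

The vectors $u,v$ are bounded. The first term can be positive only if $|v'|\le C|l|/s$, and the second only if $|v''|\le C(|u''|^{1/2}|l|/s+|l|^2/s^2)$. Therefore

$$\Xi(l)\le\frac{|l'|^2}{2s}+C\big(|u'|+|u''|^{1/2}\big)\frac{|l|^2}s+C\frac{|l|^3}{s^2}.$$

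By Lemma 3.7, using its first part when $j=0$,

$$\mathcal T\Phi_s(z)-\Phi_s(z)\le-\psi(u)-\delta|u''|+\frac\kappa s+C\frac{|u'|+|u''|^{1/2}}s+\frac C{s^2}.$$

Put $s_n=n-\sqrt n$ for $n\ge4$, and $d_n=\sqrt{n+1}-\sqrt n$. With $u$ the maximizer for $s_n$, we have $\Phi_{s_{n+1}}(z)\ge\Phi_{s_n}(z)-(1-d_n)\psi(u)$. Since $\psi(u)\ge c|u'|^2$,

$$\begin{aligned}\mathcal T\Phi_{s_n}-\Phi_{s_{n+1}}&\le\frac\kappa{s_n}+\Big(\frac{C|u'|}n-\frac{c|u'|^2}{\sqrt n}\Big)+\Big(\frac{C|u''|^{1/2}}n-\delta|u''|\Big)+\frac C{n^2}\\&\le\frac\kappa n+Cn^{-3/2}.\end{aligned}$$

As $\Psi\le\Phi_{s_4}+C$ and $\Phi_s(0)=0$, iteration gives $\mathcal T^T\Psi(0)\le\kappa\log T+C$.

For $j=0$ the lower bound follows from $\Psi\ge0$ and $\mathcal T0=0$. For $j\ge1$ take

$$\mathcal D_0=\{(v',0):|v'|\le2\delta\},\qquad\psi(v)=\tfrac12|v|^2+M|v|^3,$$

with $\delta$ and $M$ now chosen so that $\mathcal D_0\subset\mathcal D$ and $\Lambda\ge-\psi$ on $\mathcal D_0$. If $|u|\le\delta$ and $|l|\le\delta s$, then $(z',0)=s\nabla\psi(u)$, and the choice $v=u+(l'/s,0)$ in the definition of $\Phi_s(z+l)$ gives

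$$\Xi(l)\ge\frac{|l'|^2}{2s}-C\Big(|u|+\frac{|l|}s\Big)\frac{|l|^2}s.$$

In the other cases this also holds for large $C$, because $\Xi\ge0$. By Lemma 3.7,

$$\mathcal T\Phi_s(z)-\Phi_s(z)\ge-\psi(u)+\kappa/s-C(|u|/s+s^{-2}).$$

Now put $s_n=n+\sqrt n$. For $v\in\mathcal D_0$, strong convexity gives

$$v\cdot z-s_{n+1}\psi(v)\le\Phi_{s_n}(z)-\tfrac12s_n|v-u|^2-(1+d_n)\big(\psi(u)+\nabla\psi(u)\cdot(v-u)\big).$$

Hence $\Phi_{s_{n+1}}(z)\le\Phi_{s_n}(z)-(1+d_n)\psi(u)+C|u|^2/n$, and

$$\mathcal T\Phi_{s_n}-\Phi_{s_{n+1}}\ge\frac\kappa{s_n}+\frac{c|u|^2}{\sqrt n}-\frac{C|u|}n-\frac C{n^2}\ge\frac\kappa n-Cn^{-3/2}.$$

Since $\Psi\ge\Phi_{s_1}$ and $\Phi_s(0)=0$, iteration finishes the proof. ∎

**PROPOSITION 3.9.** *If $E$ is finite, a unique solution of* (3.8) *is always nondegenerate with $j=0$. In that case $R_T(x)\asymp\rho^T$.*

*Proof.* The function minimized in $y(g)$ is coercive and piecewise linear. So its minimum is attained at a vertex of the arrangement of hyperplanes $a\cdot\gamma(e)=1$, $e\in E$. Hence $\Lambda$ is the minimum of finitely many smooth convex functions $\Lambda_i$.

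Let $v$ be a unit vector pointing from $0$ into $\mathcal D$. By uniqueness, $\Lambda(tv)<0$ for small $t>0$. So some $\Lambda_i$ with $\Lambda_i(0)=0$ is negative at $tv$, and convexity gives $\nabla\Lambda_i(0)\cdot v<0$. As $\mathcal D$ is a polytope, these vectors $v$ form a compact set. Therefore $\Lambda(u)\le-c|u|$ for small $u\in\mathcal D$. ∎

### 3.3. The multinomial and lognormal models

Let $E$ be finite and let $\Theta$ consist of all strictly positive probability vectors. By (2.1), the mean $m$ can be completed to affine coordinates $(m,\zeta)$, and $Z\neq\emptyset$. Conditions (A1)–(A3) hold for every bounded continuous prior density, with estimators based on the empirical frequencies. Here $\Sigma(\zeta)$ is the covariance matrix of the returns.

For instance, take one stock with returns $-b,0,b$ and the uniform prior on the simplex. Let $\zeta$ be the probability of a move. Then $f=1/b$ and $\Sigma(\zeta)=b^2\zeta$. For a call with $x<S_0$, Proposition 3.5(i) gives

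$$R_T(x)\sim\frac23\sqrt{\frac{2\pi}T}\,(S_0-x).$$

Next let $d=1$ and let $\log(1+\gamma)$ be normal with variance $\zeta$ and mean $\log(1+m)-\zeta/2$. Let $\Theta$ be a bounded open rectangle in $(-1,\infty)\times(0,\infty)$ which meets $\{m=0\}$, and let $f$ be bounded and continuous on $\Theta$. Conditions (A1)–(A3) hold with the maximum likelihood estimators, and

$$\Sigma(\zeta)=\zeta+\zeta^2/2.$$

This is strictly less than the variance $e^\zeta-1$ of the return.

Finally, fix $\sigma>0$ and let $p^b$ be the density under which $\log(1+\gamma)$ has the law $N(b-\sigma^2/2,\sigma^2)$. Let the prior be carried by two drifts $b_0<0<b_1$, and let the claim and the capital be as in Section 3.2.

**PROPOSITION 3.10.** *Let $b_1$ be sufficiently small.*

(i) *If $b_0+b_1>0$, then $R_T(x)\asymp\exp(Tb_0b_1/(2\sigma^2))$.*

(ii) *If $b_0+b_1$ is negative and close to zero, then $R_T(x)\asymp T^\kappa\rho^T$ with $\kappa>0$. Moreover, $\kappa\to0$ as $b_0\uparrow-b_1$.*

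*Proof.* Problem (3.8) amounts to maximizing

$$g(b)=\eta(b)-\frac{(b-b_0)(b_1-b)}{2\sigma^2},\qquad\eta(b)=\log y(p^b),$$

over $[b_0,b_1]$. Let $\mathcal N$ be the standard normal distribution function. For $b\ne0$, the first order condition in $a$ gives $y(p^b)=\mathcal N(t)$, where $t=t(b)$ solves $e^b\mathcal N(t-\sigma\operatorname{sgn}b)=\mathcal N(t)$. The second derivative in $a$ at the minimizer is positive. With $G=\exp(\sigma t\operatorname{sgn}b-\sigma^2/2+b)$, differentiation yields

$$\eta'=\frac1{1-G},\qquad t'=\frac{\mathcal N(t)}{\mathcal N'(t)(1-G)}.$$

For $b<0$ we have $0<G<1$, because $\mathcal N'/\mathcal N$ is decreasing. Thus $\eta'>1$ there. As $b\downarrow0$ we have $t\to\infty$, so $\eta'\to0$ and

$$\eta''=\frac{G(\sigma t'+1)}{(1-G)^2}\to-\infty.$$

Choose $b_1<\sigma^2/2$ so small that $\eta''<-\sigma^{-2}$ on $(0,b_1]$. For $b_0>-2b_1$ we then have $g'\ge1/4$ on $[b_0,0)$, $g''<0$ on $(0,b_1]$, and $g'(0+)=-(b_0+b_1)/(2\sigma^2)$.

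In case (i) the maximum is a corner at $0$, and Theorem 3.8 applies with $j=0$. In case (ii) it is attained at a point $\hat b\in(0,b_1)$, and Theorem 3.8 applies with $j=1$. As $b_0\uparrow-b_1$ we have $\hat b\downarrow0$. Since $\kappa$ is a bounded positive integral divided by $|g''(\hat b)|$, it is positive and tends to zero. ∎
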